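# CIRB: Calibrated Instruments for Recourse Bandits with Arbitrary Patient Non-Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recourse bandit, a learner prescribes one of $K$ treatments together with a change to a patient's $d$ features. We study this problem when patients deviate from the prescription adversarially and in ways correlated with their unobserved health. The existing guarantee for adversarial deviations excludes such confounding and assumes that the realized features are diverse. For linear outcomes, we remove both assumptions. Our main tool is a two-stage least-squares estimator whose first stage is a calibrated forecast of what the patient will do. It needs no model of compliance, and its confidence radius has the same order as in an ordinary linear bandit. We obtain three results. (i) Over $T$ rounds, realized outcomes come within $\tilde O(d\sqrt{KT})$ of the best that can be guaranteed, which is the optimal rate even under full compliance. (ii) A large language model (LLM) of unknown accuracy can be used to predict compliance and raise this benchmark, at only a logarithmic cost when it is wrong. (iii) For the robust regret of Cao et al. (2026), with recourse radius $\gamma$ and deviation radius $\epsilon<\gamma$, the minimax rate in the worst case over norms is
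$$\tilde\Theta\Big(\min\Big\{T,\ d\sqrt{KT}+K^{1/3}\big(\tfrac{\epsilon}{\gamma-\epsilon}\,dT\big)^{2/3}\Big\}\Big).$$
We also show that (i) fails, up to horizons exponential in $d$, if deviations are unobserved or if nonlinear links are allowed.

## 1. Introduction

Treatment plans often pair a drug with a change in diet or exercise. Cao et al. (2025, 2026) model the learning of such plans as a *recourse bandit*, in which the learner chooses a treatment and a bounded change to the patient's mutable features. The clinician can only recommend that change. The patient decides how much of it happens.

Cao et al. (2026, Theorem 8) allow adversarial deviations and obtain $\tilde O(d\sqrt{KT})$ regret under two conditions. The first is a coverage condition on the realized features, which they regard as essential for sublinear regret. It restricts data that the algorithm and the adversary generate together. The second is implicit in regressing outcomes on realized features: the noise must be centered given the deviation. This often fails in medicine. Patients who adhere tend to be healthier, even when they adhere to a placebo (Coronary Drug Project Research Group 1980).

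The classical remedy is to use the recommendation as an instrument (Angrist et al. 1996). Standard instrumental-variable methods, however, need a stable relation between what is recommended and what is done, and an adversary provides none. Regressing on the recommendation alone also fails, because deviations that react to it make the model misspecified.

This leads to our research question: *can one learn good treatment plans with no model of how patients deviate, and at what cost?*

### 1.1. Main Contributions and Results

1. **Instrumental variables without a compliance model.** We replace the first stage of two-stage least squares with a calibrated forecast. The resulting confidence ellipsoids have radius $\tilde O(\sqrt d)$ under adaptive, reactive and confounded deviations (Theorem 1).

2. **Optimal patient outcomes.** The Calibrated Instrument Recourse Bandit (CIRB) algorithm comes within $\tilde O(d\sqrt{KT})$ of the best guaranteed outcome (Theorem 2). It allows adaptive patient arrivals and arbitrary convex sets of responses. The result extends to kernel models (Corollary 1).

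3. **LLM predictions of unknown quality.** If an LLM predicts responses to within an unknown error $\eta$, a variant of CIRB competes with the best plan under the patients' actual behavior, up to $3\eta$ per round. It retains the worst-case guarantee at the same time (Theorem 3).

4. **Minimax robust regret without coverage.** Sublinear robust regret is possible when $\epsilon<\gamma$ and impossible when $\epsilon=\gamma$. For $0<\epsilon<\gamma$, every norm and $K\ge2$, the optimal exponent of $T$ is $2/3$. For box constraints, our bounds match in $d$, $K$, $T$ and $\epsilon$ up to logarithmic factors (Theorems 4 and 5). The lower bounds use no confounding, so confounding does not change these rates.

5. **Limits.** Theorem 2 needs both the observation of realized features and the linearity of the link (Theorem 6).

### 1.2. Literature Review

Three streams of work are closest to ours.

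**Bandits with Non-Compliance.** Della Penna et al. (2016) and Kallus (2018) study non-compliance with finitely many arms. Harris et al. (2022) and Della Vecchia and Basu (2025) use instruments in linear models, relying on a fixed first-stage model and on instrument strength. Krishnamurthy et al. (2018) allow an adversarial confounder that does not depend on the chosen action. Our deviations may depend on both the action and the noise. Grand-Clément and Pauphilet (2024) study recommendations that anticipate partial adherence, which motivates the benchmark in Section 3.

**Robust Online Decision-Making.** Kosoy (2025) compares realized rewards with a maximin value when hypotheses impose linear constraints on outcome distributions. Kosoy and Pathak (2026) study computation in that setting. With a fixed menu of plans, our outcome-regret problem is essentially an instance of that model, and we claim no novelty for the exponent $1/2$ there. Theorem 2 gives the optimal dimension dependence and lets the menu change every round. Appel and Kosoy (2025) and Chen and Rakhlin (2025) give abstract complexity measures for related environments. Bogunovic et al. (2018) optimize against input perturbations that the learner can choose while learning. Our $T^{2/3}$ rate has the same source as in linear partial monitoring (Kirschner et al. 2020): the informative actions are suboptimal.

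**Calibrated Forecasting.** Our forecaster combines known ideas: defensive forecasting (Vovk et al. 2005), calibration through online regression (Foster and Kakade 2006), and randomized substitutes for fixed points (Foster and Hart 2021, Zhang et al. 2025). Its potential function comes from online ridge regression (Vovk 2001, Azoury and Warmuth 2001). To our knowledge, the use of such forecasts as instruments in a bandit confidence set is new.

## 2. Calibrated Instrument Recourse Bandit Algorithm

This section presents the model, the algorithm and its guarantees. All proofs are in the appendices.

### 2.1. Non-Compliance Model

There are $K$ treatments with unknown parameters $\theta_a\in\mathbb R^d$, $\|\theta_a\|_2\le1$, and $T\ge K$ rounds. Feature vectors lie in
$$\mathcal Z=\{z\in\mathbb R^d:\ \|z\|_2\le1,\ z(1)=1/2\},$$
where the constant coordinate supplies an intercept. Round $t$ proceeds as follows.

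1. A patient arrives with a menu of *plans*. Each plan $y$ names a treatment $a(y)$ and has a known, nonempty, compact and convex *response set* $\mathcal C_t(y)\subseteq\mathcal Z$.
2. The learner recommends a plan $y_t$, with treatment $a_t=a(y_t)$.
3. The learner observes the realized features $z_t\in\mathcal Z$ and the outcome $r_t=\theta_{a_t}^\top z_t+\xi_t$.

Let $\mathcal G_t$ contain everything up to and including step 2. We assume throughout that maxima over plans are attained.

**Assumption 1 (Responses and Noise).** For every $t$,

- (i) $\mathbb E[z_t\mid\mathcal G_t]\in\mathcal C_t(y_t)$;
- (ii) $\mathbb E[e^{\lambda\xi_t}\mid\mathcal G_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Part (ii) is the usual exclusion restriction: the noise is centered given the *recommendation*. It need not be centered given $z_t$. The menus and the joint law of $(z_t,\xi_t)$ may depend on the parameters and on the entire past.

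**Example 1 (Ball Model).** This is the geometry of Cao et al. (2026, Section 4.2). A context $x_t$ has $d_I$ immutable coordinates, including the first, and $d_M$ mutable ones. A plan is a pair $(a,u)$ with $\|u\|\le\gamma$, and
$$\mathcal C_t(a,u)=\{x_t+u+v:\ \|v\|\le\epsilon\}.$$
Here $u$ and $v$ are supported on the mutable coordinates, and $\|\cdot\|$ is any norm, with dual $\|\cdot\|_\star$. To fix units, we scale the norm so that its unit ball has Euclidean radius one, and take $\|x_t\|_2\le3/4$ and $0\le\epsilon\le\gamma=1/8$.

A deviation $v_t=\operatorname{sign}(\xi_t)v$ in a fixed direction $v$ is allowed. It gives $\sum_tz_t\xi_t$ a linear drift, which invalidates the usual least-squares confidence set.

**Example 2 (Partial Adherence).** A patient reaches the prescribed features $z(y)$ with probability at least $q$, and otherwise ends anywhere in a compact convex set $\mathcal D\ni z(y)$. Whether the patient adheres may depend on $\xi_t$. Then $\mathcal C_t(y)=qz(y)+(1-q)\mathcal D$.

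The *guarantee* of a plan is $W_t(y)=\min_{z\in\mathcal C_t(y)}\theta_{a(y)}^\top z$. Write $W_t^\star=\max_yW_t(y)$.

**Definition 1 (Outcome Regret and Robust Regret).**
$$\mathrm{Regret}^{\rm out}(T)=\sum_{t=1}^T\big(W_t^\star-\theta_{a_t}^\top z_t\big),\qquad \mathrm{Regret}^{\rm rob}(T)=\sum_{t=1}^T\big(W_t^\star-W_t(y_t)\big).$$

Both use the best value that a clinician who knew the parameters could guarantee. Outcome regret evaluates what happened to the patients. Robust regret evaluates the worst that could have happened, and it is the criterion in the proof of Theorem 8 of Cao et al. (2026).

### 2.2. The CIRB Algorithm

CIRB regresses outcomes on a forecast $p_t\in\mathcal C_t(y_t)$ of the realized features. For each treatment $a$, with sums over earlier rounds $s$ having $a_s=a$, it maintains
$$V_a=I+\sum_sp_sp_s^\top,\qquad \hat\theta_a=V_a^{-1}\sum_sp_sr_s,\qquad S_a=\sum_sp_s(z_s-p_s)^\top,\qquad \Phi_a=\operatorname{tr}(S_a^\top V_a^{-1}S_a).$$
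The algorithm has two components.

(i) **Data-driven uncertainty set.** For $\delta\in(0,1)$, let $\iota=d\log(1+T)+\log(2K/\delta)$ and
$$\Theta_a=\{\theta:\ \|\theta-\hat\theta_a\|_{V_a}\le\rho_a\},\qquad \rho_a=\sqrt{\Phi_a}+3\sqrt\iota,$$
where $\|x\|_V^2=x^\top Vx$. The observable quantity $\Phi_a$ measures how well the forecasts linearly explain their own errors.

(ii) **Calibrated forecast.** An adversary can make every forecast inaccurate, but the radius is small whenever $\Phi_a$ is small. Algorithm 1 achieves this by repeatedly moving a tentative forecast in the direction of its predicted error.

> **Algorithm 1 (Calibrated Forecast).** Input: a response set $\mathcal C$ and matrices $V,S$.
>
> 1. Let $G(p)=S^\top(V+pp^\top)^{-1}p$, and let $g(p)$ be its projection onto the centered Euclidean ball of radius $2$.
> 2. Take any $p^1\in\mathcal C$. For $i=1,\dots,T$, let $p^{i+1}$ be the Euclidean projection of $p^i+g(p^i)/2$ onto $\mathcal C$.
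> 3. Return one of $p^1,\dots,p^T$ uniformly at random.

> **Algorithm 2 (CIRB).** In each round $t$:
>
> 1. Recommend a plan $y_t$ maximizing $\max_{\theta\in\Theta_{a(y)}}\min_{z\in\mathcal C_t(y)}\theta^\top z$.
> 2. Observe $z_t$ and $r_t$.
> 3. Draw $p_t$ from Algorithm 1 with input $\mathcal C_t(y_t),V_{a_t},S_{a_t}$, using fresh randomness and ignoring $(z_t,r_t)$.
> 4. Update the statistics of treatment $a_t$.

Step 1 is the optimistic problem (ORO-NC) of Cao et al. (2026) with a different uncertainty set. As in their regret analysis, we assume it is solved exactly. The forecast adds $T$ projected steps per round.

### 2.3. Theoretical Performance Guarantees for CIRB

**Theorem 1 (Uncertainty Sets under Arbitrary Non-Compliance).** *Let plans be chosen by any rule, and let forecasts be drawn as in Algorithm 2. With probability at least $1-\delta$, at all times and for all treatments,*
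$$\theta_a\in\Theta_a,\qquad \Phi_a\le58\iota,\qquad \rho_a\le11\sqrt\iota.$$

Each $p_t$ is a response that an unconfounded patient could have given. Up to a constant factor, the learner therefore has the confidence set it would have had against some unconfounded adversary.

**Theorem 2 (Outcome Regret of CIRB).** *With probability at least $1-\delta$,*
$$\mathrm{Regret}^{\rm out}(T)\le56\,\iota\sqrt{KT}=\tilde O(d\sqrt{KT}).$$

The bound involves no coverage constant, no instrument strength and no dependence on the size of the response sets. The argument also applies to nonlinear outcome functions in a reproducing kernel Hilbert space.

**Corollary 1 (Kernel Outcome Models).** *Let $\phi$ map a compact metric space continuously into the analogue of $\mathcal Z$ in a separable Hilbert space. Let the mean outcomes be $f_a(x)=\langle\theta_a,\phi(x)\rangle$ with $\|\theta_a\|\le1$. Let $\mathcal C_t(y)$ be the closed convex hull of the images of the points the patient can reach under $y$. Then Theorems 1 and 2 hold with $d\log(1+T)$ replaced by*
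$$\Gamma_T=1+\sup_\nu\log\det\big(I+T\,\mathbb E_{x\sim\nu}[\phi(x)\phi(x)^\top]\big),$$
*where $\nu$ ranges over probability measures.*

Here $W_t(y)$ is the lowest value of $f_{a(y)}$ over the reachable points, and $\Gamma_T$ is a maximal information gain. No condition on how well the instrument identifies $f_a$ is needed.

## 3. Language Model Informed Compliance Prediction

**Motivation.** The benchmark $W_t^\star$ is conservative when patient behavior is predictable. Let $\bar z_t(y)\in\mathcal C_t(y)$ be the mean response that patient $t$ would give to plan $y$, so that $\mathbb E[z_t\mid\mathcal G_t]=\bar z_t(y_t)$. A clinician who knew these responses would obtain
$$U_t^\star=\max_y\theta_{a(y)}^\top\bar z_t(y)\ \ge\ W_t^\star.$$

Suppose an LLM reads each patient's record and predicts a response $z_t^L(y)\in\mathcal C_t(y)$ for each plan. We call it *$\eta$-accurate* if $\|z_t^L(y)-\bar z_t(y)\|_2\le\eta$ almost surely for all $t$ and $y$. Every LLM is $2$-accurate. The learner does not know $\eta$.

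### 3.1. The LLM-Informed CIRB Algorithm

The algorithm starts by trusting the prediction. It widens the response sets when its forecast errors become predictable. Define
$$\mathcal C_t^j(y)=\{z\in\mathcal C_t(y):\ \|z-z_t^L(y)\|_2\le2^j/T\}.$$
Let $g_t=g(p_t)$ be the vector computed by Algorithm 1 in round $t$, and set
$$D_t=2\langle g_t,z_t-p_t\rangle-\|g_t\|_2^2,\qquad Z_{t,a}=\sum_{s\le t:\,a_s=a}D_s,\qquad \Lambda=50\log(2K/\delta)+12.$$

> **Algorithm 3 (LLM-Informed CIRB).** In round $t$, let $j_t$ be the smallest integer $j\ge1$ such that $Z_{s,a}\le j\Lambda$ for all $a$ and all $s<t$. Perform one round of Algorithm 2 with the sets $\mathcal C_t^{j_t}(y)$.

### 3.2. Theoretical Performance Guarantees

**Theorem 3 (Improvement and Robustness Guarantee).** *Let $J=\lceil\log_2T\rceil+1$ and $\iota'=d\log(1+T)+J\log(2K/\delta)$. If the LLM is $\eta$-accurate for some $\eta\in[0,2]$, then with probability at least $1-\delta$, Algorithm 3 satisfies*
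$$\sum_{t=1}^T\theta_{a_t}^\top z_t\ \ge\ \sum_{t=1}^T\max\{W_t^\star,\ U_t^\star-3\eta\}-63\,\iota'\sqrt{KT}.$$

*(i) Accurate predictions.* When $\eta=0$, the algorithm competes with the best plan under actual behavior. This includes random non-compliance with a known law. One algorithm thus covers both the random and the adversarial regimes of Cao et al. (2026), in outcome regret, without being told which applies.

*(ii) Inaccurate predictions.* The benchmark $W_t^\star$ is retained whatever the LLM says, and no parameter is tuned to $\eta$. The error also avoids the factor $\sqrt d$ that arises in misspecified linear bandits (Lattimore et al. 2020).

The LLM here predicts behavior and is consulted every round. In LIBRA it proposes plans, so the two guarantees are not directly comparable.

## 4. Robust Regret without Coverage

We now consider robust regret in the ball model. For $\epsilon<\gamma$, write
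$$\kappa=\frac{\epsilon}{\gamma-\epsilon}.$$

### 4.1. CIRB with Probing

Robust regret depends on deviations that may never be observed, so the learner must test their effects deliberately. Let
$$\omega_a=\max_{\|u\|\le1}\|u\|_{V_a^{-1}},\qquad \tau=\frac1{\gamma-\epsilon}\Big(\frac{K\sqrt\iota}{\kappa T}\Big)^{1/3},$$
with $\tau=\infty$ when $\epsilon=0$.

> **Algorithm 4 (CIRB with Probing).** If some treatment has $\omega_a>\tau$, let $u^\circ$ attain $\omega_a$ and recommend $(a,\pm\gamma u^\circ)$, choosing the sign that maximizes $\|x_t\pm\gamma u^\circ\|_{V_a^{-1}}$. Otherwise, use step 1 of Algorithm 2. In both cases, complete steps 2–4.

**Theorem 4 (Robust Regret Upper Bound).** *For every norm and $0\le\epsilon<\gamma$, with probability at least $1-\delta$, Algorithm 4 satisfies*
$$\mathrm{Regret}^{\rm rob}(T)\le32\,\iota\sqrt{KT}+48\,K^{1/3}(\kappa\iota T)^{2/3}.$$

**Remark 1 (Generalized Linear Links).** In the setting of Cao et al. (2026), $z_t\in\mathcal C_t(y_t)$ and the noise is centered given $z_t$. One can then take $p_t=z_t$ and use the likelihood-based ellipsoid of their Lemma 2. An increasing $L_\mu$-Lipschitz link multiplies each one-round bound in our proofs by at most $L_\mu$. The rates of Theorems 2 and 4 therefore hold in their model, with link-dependent constants and without their Assumption 1.

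### 4.2. Lower Bounds on Regret

**Theorem 5 (Regret Lower Bounds).** *The following hold in the ball model, even with independent standard Gaussian noise, contexts fixed in advance, and deviations that are a known linear function of the recommendation. Below, $c>0$ is a universal constant.*

*(a) Let $\|u\|=\sqrt{d_M}\,\|u\|_\infty$, $d_M\ge2$, $d_I\ge2+\log_2K$ and $\epsilon<\gamma$. For every policy, each of the following holds on some instance:*
$$\mathbb E\,\mathrm{Regret}^{\rm out}(T)\ge c\min\{(\gamma-\epsilon)T,\ d_M\sqrt{KT}\},$$
$$\mathbb E\,\mathrm{Regret}^{\rm rob}(T)\ge c\min\{T,\ d_M\sqrt{KT}+K^{1/3}(\kappa d_MT)^{2/3}\}.$$

*(b) Take any norm and $K\ge2$, and let the policy consult an adviser who proposes plans. Suppose its expected robust regret is at most $C$ whenever the adviser is optimal, and at most $R$ always, where $K\le C\le R$. Then*
$$R^2C\ge(K-1)\epsilon^2T^2/256.$$

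*(c) For any norm, if $\epsilon=\gamma$, every policy has expected robust regret at least $\gamma T$ on some instance.*

When $d_M\asymp d$, part (a) and Theorem 4 give the minimax rate stated in the abstract. Part (a) also shows that Theorem 2 is optimal up to logarithmic factors.

Setting $C=R$ in part (b) shows that the exponent $2/3$ is necessary for every norm and every fixed $\epsilon>0$. Some condition such as coverage is therefore needed for $\sqrt T$ robust regret, but none is needed for sublinear regret when $\epsilon<\gamma$. Part (b) also shows that a policy with the optimal worst-case exponent cannot improve that exponent by following a perfect but untrusted adviser.

### 4.3. Necessity of Monitoring and Linearity

**Theorem 6 (Exponential Lower Bounds).** *Let $K=1$.*

*(a) In the Euclidean ball model, suppose $z_t$ is not observed. If $T\le\frac14\exp(d_M\epsilon^2/(2\gamma^2))$, every policy has expected outcome regret at least $(\gamma-\epsilon)T/2$ on some unconfounded instance.*

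*(b) There is a smooth link $\mu$ with $1/2\le\mu'\le1$ for which the following holds. Let $r_t=\mu(\theta^\top z_t)+\xi_t$, let $z_t$ be observed, and measure regret through $\mu$. If $T\le\frac12e^{(d-2)/8}$, every policy has expected outcome regret at least $T/72$ on some instance that satisfies Assumption 1 and has $z_t\in\mathcal C_t(y_t)$.*

Part (a) adapts the construction of Du et al. (2020). In part (b), the response sets are line segments. The difficulty there comes from combining a nonlinear link with confounding, since Theorem 2 and Remark 1 handle each separately.

## 5. Conclusion and Future Work

For linear outcomes, observing what patients do is enough to learn at the full-compliance rate, however their deviations react to the recommendation or to their health. Finding the plans with the best worst-case guarantees is harder, with a $T^{2/3}$ rate whenever there is a choice of treatment.

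Several questions remain open. For the Euclidean norm, we determine the dependence of robust regret on $T$ but not on $d$ or $\gamma-\epsilon$. Theorem 6(b) does not settle confounded generalized linear models with ball-shaped response sets. Assumption 1(ii) excludes selection on individual differences in treatment effects. We have also not evaluated the algorithms on clinical data.

# Online Appendices

## Appendix A. Proofs in Section 2

Write $e_t=z_t-p_t$ and $w_t=\|p_t\|_{V_{a_t}^{-1}}^2$, with $V_{a_t}$ taken before the update. Then $\|e_t\|_2\le2$ and $w_t\le1$. Note also that $\iota>1$. We use $g_t$, $D_t$ and $Z_{t,a}$ as defined in Section 3.1. By construction, $p_t$ is independent of $(z_t,\xi_t)$ given $\mathcal G_t$.

The determinant lemma and the inequality $w\le2\log(1+w)$ on $[0,1]$ give
$$\sum_{t:\,a_t=a}\log(1+w_t)=\log\det V_a\le d\log(1+T),\qquad \sum_{t=1}^Tw_t\le2K\iota.\tag{1}$$

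### A.1. Auxiliary Lemmas

These lemmas allow the algorithm to use any $\mathcal G_t$-measurable nonempty compact convex sets $\mathcal C'_t(y)\subseteq\mathcal Z$ in place of $\mathcal C_t(y)$.

**Lemma 1 (Validity).** *With probability at least $1-\delta/2$, $\theta_a\in\Theta_a$ for all $a$ at all times.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $p_s$, conditionally $1$-sub-Gaussian noise and $V=I+\sum_sp_sp_s^\top$, it states that with probability at least $1-\delta'$, at all times,
$$\Big\|\sum_sp_s\xi_s\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta').$$
It applies because $\xi_t$ remains $1$-sub-Gaussian given $(\mathcal G_t,p_t)$. Use it for each treatment with $\delta'=\delta/(2K)$, so that the right side is at most $2\iota$.

Since $r_s=\theta_a^\top p_s+\theta_a^\top e_s+\xi_s$ when $a_s=a$,
$$V_a(\hat\theta_a-\theta_a)=S_a\theta_a+\sum_sp_s\xi_s-\theta_a.$$
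Moreover, $\|S_a\theta_a\|_{V_a^{-1}}\le\|V_a^{-1/2}S_a\|_F=\sqrt{\Phi_a}$. Hence
$$\|\hat\theta_a-\theta_a\|_{V_a}\le\sqrt{\Phi_a}+\sqrt{2\iota}+1\le\rho_a.$$
**Q.E.D.**

**Lemma 2 (Potential).** *Always, $D_t\le4$, and after round $t$ we have $\Phi_a\le Z_{t,a}+4d\log(1+T)$.*

*Proof.* Consider one update $V'=V+pp^\top$, $S'=S+pe^\top$. Let $w=p^\top V^{-1}p$ and $G=G(p)$. The Sherman–Morrison formula gives $S^\top V^{-1}p=(1+w)G$ and
$$\Phi'=\Phi-(1+w)\|G\|_2^2+2\langle G,e\rangle+\frac{w}{1+w}\|e\|_2^2.$$
The vector $g$ is the projection of $G$ onto a ball containing $e$, so
$$2\langle G,e\rangle-\|G\|_2^2=\|e\|_2^2-\|e-G\|_2^2\le\|e\|_2^2-\|e-g\|_2^2=D\le4.$$
Since $w/(1+w)\le\log(1+w)$, we get $\Phi'\le\Phi+D+4\log(1+w)$. Sum over updates and apply (1). **Q.E.D.**

**Lemma 3 (Calibration).** *Let $\chi_t\in\{0,1\}$ be $\mathcal G_t$-measurable, and suppose $\mathbb E[z_t\mid\mathcal G_t]\in\mathcal C'_t(y_t)$ whenever $\chi_t=1$. With probability at least $1-\delta'$, for all $t\le T$,*
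$$\sum_{s\le t}\chi_sD_s\le50\log(1/\delta')+8.$$

*Proof.* Fix a round with $\chi_t=1$ and let $\bar z=\mathbb E[z_t\mid\mathcal G_t]$. Projection onto $\mathcal C'_t(y_t)$ does not increase the distance to $\bar z$. The iterates of Algorithm 1 therefore satisfy
$$\langle g(p^i),\bar z-p^i\rangle-\tfrac14\|g(p^i)\|_2^2\le\|p^i-\bar z\|_2^2-\|p^{i+1}-\bar z\|_2^2.$$
The right sides sum to at most $4$. Put $Y=\langle g_t,e_t\rangle-\frac14\|g_t\|_2^2$. The index of the returned iterate is uniform and independent of $z_t$, so $\mathbb E[Y\mid\mathcal G_t]\le4/T$.

Also $|Y|\le\frac52\|g_t\|_2\le5$, and hence
$$\frac{D_t}{50}=\frac{2Y-\frac12\|g_t\|_2^2}{50}\le\frac Y{25}-\Big(\frac Y{25}\Big)^2.$$
The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ now gives $\mathbb E[e^{D_t/50}\mid\mathcal G_t]\le e^{4/(25T)}$. Thus
$$\exp\Big(\frac1{50}\sum_{s\le t}\chi_sD_s-\frac{4t}{25T}\Big)$$
is a nonnegative supermartingale starting at one. Ville's maximal inequality proves the claim. **Q.E.D.**

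**Lemma 4 (Optimism).** *Suppose Algorithm 2 uses the sets $\mathcal C'_t(y)$, and that $\theta_a\in\Theta_a$ and $\rho_a\le\bar\rho$ at all times. Then*
$$\sum_{t=1}^T\Big(\max_y\min_{z\in\mathcal C'_t(y)}\theta_{a(y)}^\top z-\theta_{a_t}^\top z_t\Big)\le5.07\,\bar\rho\sqrt{\iota KT}.$$

*Proof.* Let $\tilde\theta_t\in\Theta_{a_t}$ attain the maximum in step 1. Since $p_t\in\mathcal C'_t(y_t)$,
$$\max_y\min_{z\in\mathcal C'_t(y)}\theta_{a(y)}^\top z\le\tilde\theta_t^\top p_t\le\theta_{a_t}^\top p_t+2\bar\rho\sqrt{w_t}.$$
By (1) and Cauchy–Schwarz, the last terms sum to at most $2\bar\rho\sqrt{2\iota KT}$.

It remains to replace $p_t$ by $z_t$. Let $n_a$ count the uses of treatment $a$, and let $\mathbf e_1$ be the first basis vector. Every forecast has first coordinate $1/2$, so after the last round
$$\sum_{t:\,a_t=a}\theta_a^\top(p_t-z_t)=-2\,\mathbf e_1^\top S_a\theta_a\le2\|\mathbf e_1\|_{V_a}\sqrt{\Phi_a}\le\bar\rho\sqrt{4+n_a}.$$
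Since $K\le T$, these terms sum to at most $\bar\rho\sqrt{5KT}$. Finally, $2\sqrt2+\sqrt5<5.07$. **Q.E.D.**

### A.2. Proofs of Theorems 1 and 2

For each $a$, apply Lemma 3 with $\chi_t=\mathbf 1\{a_t=a\}$ and $\delta'=\delta/(2K)$. By Lemmas 1 and 2, with probability at least $1-\delta$, all uncertainty sets are valid and
$$\Phi_a\le4d\log(1+T)+50\log(2K/\delta)+8\le58\iota.$$
Since $\sqrt{58}+3<11$, this proves Theorem 1. Lemma 4 with $\bar\rho=11\sqrt\iota$ proves Theorem 2. **Q.E.D.**

### A.3. Proof of Corollary 1

The self-normalized inequality in Lemma 1 holds in separable Hilbert spaces (Abbasi-Yadkori 2012, Chapter 3). The remaining steps involve only projections and finite-rank operators, and the dimension enters only through (1). By compactness, each forecast is $p_t=\mathbb E_{\nu_t}\phi$ for some probability measure $\nu_t$. Hence $p_tp_t^\top\preceq\mathbb E_{\nu_t}[\phi\phi^\top]$, which gives $\log\det V_a\le\Gamma_T$. **Q.E.D.**

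## Appendix B. Proof of Theorem 3

Let $j^\star$ be the smallest $j\ge1$ with $2^j/T\ge\eta$. Then $j^\star\le J$ and $2^{j^\star}/T\le2\eta+2/T$. Whenever $j_t\ge j^\star$, the set used for the forecast contains $\mathbb E[z_t\mid\mathcal G_t]$.

Apply Lemma 3 for each $a$, with $\chi_t=\mathbf 1\{a_t=a,\ j_t\ge j^\star\}$ and $\delta'=\delta/(2K)$. Work on the intersection of these events with that of Lemma 1, which has probability at least $1-\delta$.

**Step 1: The level never exceeds $j^\star$.** The sequence $j_t$ is nondecreasing. Since $D_t\le4$, after any round with $j_t<j^\star$ we have $Z_{t,a}\le(j^\star-1)\Lambda+4$ for all $a$. This bound also holds initially. By Lemma 3, the later rounds add at most $\Lambda-4$ at any time. Thus $Z_{t,a}\le j^\star\Lambda$ and $j_t\le j^\star$ throughout.

**Step 2: The radii stay small.** We have $\Lambda\le68\log(2K/\delta)$. Lemma 2 gives $\Phi_a\le68\iota'$, and hence $\rho_a\le12\sqrt{\iota'}$.

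**Step 3: Both benchmarks are dominated.** For $j\le j^\star$, the set $\mathcal C_t^j(y)$ lies in $\mathcal C_t(y)$ and within distance $3\eta+2/T$ of $\bar z_t(y)$. Therefore
$$\max_y\min_{z\in\mathcal C_t^{j_t}(y)}\theta_{a(y)}^\top z\ge\max\{W_t^\star,\ U_t^\star-3\eta\}-2/T.$$
Lemma 4 bounds the total shortfall by $61\iota'\sqrt{KT}+2\le63\iota'\sqrt{KT}$. **Q.E.D.**

## Appendix C. Proofs in Section 4

### C.1. Proof of Theorem 4

Work on the event of Theorem 1, and put $\bar\rho=11\sqrt\iota$. Assume $\epsilon>0$ and let $s=(\gamma-\epsilon)\tau$. When $\epsilon=0$, there are no probes and the terms involving $\tau$ below are absent.

**Probing rounds.** By the triangle inequality, the chosen recourse $u_t$ satisfies $\|x_t+u_t\|_{V_a^{-1}}\ge\gamma\omega_a$. The forecast is $p_t=x_t+u_t+v$ with $\|v\|\le\epsilon$, so
$$\sqrt{w_t}\ge(\gamma-\epsilon)\omega_a>s.$$
By (1), there are at most $2K\iota/s^2$ such rounds. Each has regret at most $2$.

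**Other rounds.** Let $z'\in\mathcal C_t(y_t)$ attain $W_t(y_t)$. Then $\|z'-p_t\|\le2\epsilon$ and $\omega_{a_t}\le\tau$. Optimism gives
$$W_t^\star-W_t(y_t)\le(\tilde\theta_t-\theta_{a_t})^\top z'\le2\bar\rho\,(\sqrt{w_t}+2\epsilon\tau).$$

Summing over all rounds yields
$$\mathrm{Regret}^{\rm rob}(T)\le\frac{4K\iota}{s^2}+44\sqrt\iota\,\kappa sT+32\iota\sqrt{KT}.$$
Substitute $s^3=K\sqrt\iota/(\kappa T)$. **Q.E.D.**

### C.2. Proof of Theorem 5

Within each family below, the instances share their contexts, advice and deviation rule. The KL divergence between two transcript laws is then half the expected sum of squared differences in mean outcomes (Lattimore and Szepesvári 2020, Chapter 15). We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Part (a).** Write $m=d_M$. The dual norm is $\|\cdot\|_1/\sqrt m$.

*Patient groups.* A maximal $1/2$-separated subset of the unit sphere in $\mathbb R^{d_I-1}$ is a $1/2$-cover. Dropping a coordinate gives a $1/2$-cover of the unit ball in $\mathbb R^{d_I-2}$, so the subset has at least $2^{d_I-2}\ge K$ points. Choose $c_1,\dots,c_K$ from it. Then $c_a^\top c_k\le7/8$ for $a\ne k$.

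Patients cycle through $K$ groups, and group $k$ has context $(1/2,c_k/2,0)$. Parameters have the form $\theta_a=(2b_a,c_a/2,\theta_{a,M})$. The middle block favors treatment $k$ for group $k$ by at least $1/32$.

*A testing bound.* Instances are indexed by $\sigma\in\{\pm1\}^{K\times n}$. Let $\bar R$ be the expected regret averaged over $\sigma$. Let $\overline{\mathrm{KL}}$ be the divergence from instance $\sigma$ to the instance with entry $(a,i)$ flipped, averaged over $\sigma$, $a$ and $i$.

Suppose each recommendation determines numbers $\lambda_1,\dots,\lambda_n$, and the regret in a round of group $k$ is at least
$$\frac\Delta n\sum_{i=1}^n\mathbf 1\{a_t\ne k\ \text{ or }\ \sigma_{k,i}\lambda_i\le0\}.\tag{2}$$
The events in (2) for the two values of $\sigma_{k,i}$ cover the sample space. Their probabilities under the respective instances therefore sum to at least $1-\mathrm{TV}$. Each group has at least $T/(2K)$ rounds, so Pinsker's and Jensen's inequalities give
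$$\overline{\mathrm{KL}}\le\tfrac12\quad\Longrightarrow\quad\bar R\ge\frac{\Delta T}4\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big)\ge\frac{\Delta T}8.\tag{3}$$

*First family.* Let $n=m$ and write $u_i=\gamma\lambda_i/\sqrt m$ with $|\lambda_i|\le1$. Patients deviate by $v=-(\epsilon/\gamma)u$. Set
$$b_a=0,\qquad\theta_{a,M}=\frac{\Delta\,\sigma_a}{(\gamma-\epsilon)\sqrt m},\qquad\Delta=\min\Big\{\frac{\gamma-\epsilon}4,\ \frac m2\sqrt{\frac KT}\Big\}.$$
Then $\|\theta_a\|_2\le1$ and $\Delta\le1/32$. The outcome regret of treatment $a$ in group $k$ is
$$\frac{1-c_a^\top c_k}4+\frac\Delta m\sum_i(1-\sigma_{a,i}\lambda_i),$$
so (2) holds.

A flip changes the mean by at most $2\Delta/m$, and only when treatment $a$ is used. Thus $\overline{\mathrm{KL}}\le2\Delta^2T/(Km^2)\le1/2$, and (3) proves the outcome-regret bound. It also bounds robust regret, which is at least outcome regret when $z_t\in\mathcal C_t(y_t)$.

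*Second family.* Let $\epsilon>0$ and $n=\lfloor m/2\rfloor\ge m/3$. Pair the mutable coordinates as $(i,i')$. Any leftover coordinate has zero coefficient and zero deviation. Write
$$u_i=\frac{\gamma\lambda_i}{\sqrt m},\qquad u_{i'}=\frac{\gamma(1-h_i)}{\sqrt m},\qquad|\lambda_i|\le1,\quad h_i\in[0,2].$$
Patients deviate by $v_i=v_{i'}=-(\epsilon/\gamma)u_i$.

Let $q=(\kappa^2n^2K/T)^{1/3}$, $\alpha=\min\{1,\kappa,q\}/12$ and $\Delta=\gamma\alpha\le1/96$. With $\bar\sigma_a=\frac1n\sum_i\sigma_{a,i}$, set
$$\theta_{a,M}(i)=\frac{\sqrt m}n\,\alpha\sigma_{a,i},\qquad\theta_{a,M}(i')=\frac{\sqrt m}n\Big(\frac14+\frac{\alpha\sigma_{a,i}}\kappa\Big),\qquad b_a=-\frac{\Delta\bar\sigma_a}\kappa.$$
The bracket lies in $[1/6,1/3]$, so $\|\theta_a\|_2^2\le48^{-2}+\frac14+3(\frac1{144}+\frac19)<1$.

The best guarantee of treatment $a$ in group $k$ is
$$\frac{c_a^\top c_k}4+b_a+(\gamma-\epsilon)\|\theta_{a,M}\|_\star=\frac{c_a^\top c_k}4+(\gamma-\epsilon)\Big(\alpha+\frac14-\alpha\bar\sigma_a\Big).$$
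A wrong treatment therefore costs at least $1/32-2\Delta\ge\Delta$. The recourse adds robust regret
$$\gamma\|\theta_{a,M}\|_\star-\theta_{a,M}^\top u\ \ge\ \frac\Delta n\sum_i(1-\sigma_{a,i}\lambda_i)+\frac1{48n}\sum_ih_i.\tag{4}$$
In particular, (2) holds.

The identity $1-\epsilon/\gamma=\epsilon/(\gamma\kappa)$ cancels every term $\sigma_{a,i}\lambda_i$ in the mean outcome, which equals
$$\frac{c_a^\top c_k}4+\frac1{4n}\sum_i\big(\gamma(1-h_i)-\epsilon\lambda_i\big)-\frac\Delta{\kappa n}\sum_i\sigma_{a,i}h_i.$$
A flip thus contributes divergence at most $4\Delta^2h_i/(\kappa n)^2$ in each round that uses treatment $a$. By (4),
$$\overline{\mathrm{KL}}\le\frac{192\,\Delta^2\bar R}{\kappa^2n^2K}.$$
If $\bar R<\Delta T/8$, the right side is at most $24(\Delta/q)^3<1/2$, contradicting (3). Hence $\bar R\ge T\min\{1,\kappa,q\}/768$.

*Combining the families.* Let $s=\min\{1,m\sqrt{K/T}\}$. It suffices to obtain a bound of order $T\max\{s,\min\{1,q\}\}$.

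- If $\kappa\ge1$, then $\min\{1,q\}\ge s/3$, and the second family suffices.
- If $\kappa<1$, then $\gamma-\epsilon>\gamma/2$, and the first family gives order $sT$. This settles $\kappa=0$. When $0<q\le\kappa$, the second family gives order $qT$. When $q>\kappa$, the definition of $q$ gives $q<n^2K/T$, so $\min\{1,q\}\le s$.

**Part (b).** We adapt the change-of-measure argument of Lattimore (2015). Assume $\epsilon>0$. Choose $u^\circ$ with $\|u^\circ\|=\|u^\circ\|_2=1$. Our scaling of the norm ensures that it exists and that $\|u^\circ\|_\star=1$.

All patients have context $(1/2,0)$ and comply exactly. For a recourse $u$, put $h=1-u^\top u^\circ/\gamma\in[0,2]$. Let
$$s=\tfrac12\sqrt{(K-1)/C}\le\tfrac12,\qquad\Delta=\epsilon s/2.$$

In the base instance, every treatment has $\theta_{a,M}=u^\circ/2$. Treatment 1 has additive intercept $\Delta$, and the others have intercept zero. The adviser always proposes $(1,\gamma u^\circ)$, which is optimal. A plan has robust regret $\Delta\mathbf 1\{a\ne1\}+\gamma h/2$, so some treatment $k\ne1$ satisfies
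$$\mathbb E_0\sum_{t:\,a_t=k}h_t\le\frac{2C}{\gamma(K-1)}.$$

In the alternative instance, treatment $k$ has intercept $\gamma s$ and $\theta_{k,M}=(1/2-s)u^\circ$. The advice is unchanged. The best guarantee of treatment $k$ rises by $\epsilon s=2\Delta$, so every other treatment now costs at least $\Delta$.

The mean outcome of treatment $k$ changes by $\gamma sh$. Thus $\mathrm{KL}\le2\gamma s^2C/(K-1)=1/16$, and $\mathrm{TV}<1/4$.

If $C\ge\Delta T/4$, then $R\ge\Delta T/4$. Otherwise, treatment $k$ is used fewer than $T/4$ times in expectation in the base instance, and hence fewer than $T/2$ times in the alternative. This gives $R\ge\Delta T/2$. In both cases,
$$R\ge\frac{\epsilon T}{16}\sqrt{\frac{K-1}C}.$$

**Part (c).** Let all contexts be $(1/2,0)$, and let patients deviate by $v=-u$. Give every treatment zero immutable coefficients and $\theta_{a,M}=\sigma u^\circ$, for one uniform sign $\sigma$. The transcript is independent of $\sigma$. The robust regret in round $t$ is $\gamma-\sigma u_t^\top u^\circ$, whose mean is $\gamma$. **Q.E.D.**

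### C.3. Proof of Theorem 6

If $\vartheta$ is uniform on the unit sphere in $\mathbb R^n$ and $y$ is a unit vector, then $\mathbb P(\vartheta^\top y>s)\le e^{-ns^2/2}$ for $s\ge0$ (Ball 1997).

**Part (a).** Let all contexts be $(1/2,0)$, let the immutable coefficients vanish, and let $\theta_M=\vartheta$ be uniform on the sphere. The noise is independent standard Gaussian. Patients deviate by $v=-b\vartheta$, where $b$ is $\vartheta^\top u$ clipped to $[-\epsilon,\epsilon]$.

The mean outcome never exceeds $W_t^\star=\gamma-\epsilon$, and it is zero whenever $|\vartheta^\top u|\le\epsilon$.

Run the policy on the pure-noise outcomes $r_t=\xi_t$. Its recommendations are then independent of $\vartheta$. By a union bound, with probability at least $1/2$ they all satisfy $|\vartheta^\top u_t|\le\epsilon$. On this event, the true run coincides with the pure-noise run and has regret $(\gamma-\epsilon)T$. Regret is always nonnegative, so averaging over $\vartheta$ proves the claim.

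**Part (b).** Let $\mu$ be the convolution of $x\mapsto\max\{x,x/2\}$ with a smooth symmetric density supported in $[-1/9,1/9]$. It is smooth and convex, has slope in $[1/2,1]$, and equals $\max\{x,x/2\}$ when $|x|\ge1/9$.

Let $\theta=(0,1,\vartheta)/\sqrt2$, with $\vartheta$ uniform on the unit sphere in $\mathbb R^{d-2}$. Plans are unit vectors $y\in\mathbb R^{d-2}$. The response set of $y$ is the segment joining
$$z^+(y)=\Big(\frac12,\ \frac{\sqrt2}3,\ -\frac{2\sqrt2}9y\Big),\qquad z^-(y)=\Big(\frac12,\ -\frac{\sqrt2}3,\ \frac{4\sqrt2}9y\Big).$$
Both points lie in $\mathcal Z$. With $s=\vartheta^\top y$, we have $\theta^\top z^+=(3-2s)/9$ and $\theta^\top z^-=(4s-3)/9$. The plan $y=\vartheta$ guarantees $\mu(1/9)=1/9$.

The patient chooses $z^+$ or $z^-$ by a fair coin, so the mean outcome is
$$F(s)=\tfrac12\,\mu\Big(\frac{3-2s}9\Big)+\tfrac12\,\mu\Big(\frac{4s-3}9\Big).$$
Direct substitution gives $F=1/12$ on $[-1,1/2]$ and $F(1)=1/9$. By convexity, $F\le1/9$ on $[-1,1]$.

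Draw $r_t\sim N(F(s),1/4)$ independently of the coin. Given $\mathcal G_t$, the noise $\xi_t=r_t-\mu(\theta^\top z_t)$ is a centered Gaussian plus an independent symmetric variable bounded by $2/3$. Its variance proxy is at most $1/4+4/9<1$, so Assumption 1 holds.

As long as every plan has $s\le1/2$, the transcript can be coupled with one that is independent of $\vartheta$. By a union bound, this lasts for all $T$ rounds with probability at least $1-Te^{-(d-2)/8}\ge1/2$. Conditional expected regret is at least $1/9-1/12=1/36$ in each such round and is nonnegative in every round. Averaging over $\vartheta$ gives expected regret at least $T/72$. **Q.E.D.**
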